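\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\clip}[1]{\left[#1\right]_0^1}
\newcommand{\tf}{\widetilde f}
\newcommand{\Exc}{\mathcal E}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\Bin}{Bin}
\title{Sharp Limits on Approximating\\ the Weighted Conformal Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how closely fitted prediction sets can approach the
finite-sample oracle of weighted conformal prediction. \citet{li} bounded
their excess expected volume by $mVe$, where $m$ is the calibration size,
$V$ the volume of the response domain, and $e$ the $L^1$ density error.
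At miscoverage level $\alpha$, we prove the bound $Ve/\alpha$ for all $m$
and all covariate-shift weights. For every weight function, an example
shows that no smaller constant works for all $m$. Without shift, we find
the best constant exactly for each $m$ and $\alpha$.

We then obtain the minimax excess length over H\"older densities, among all
valid procedures and with sharp dependence on $\alpha$. In the Lipschitz
model with $n$ observations per group it has order $(\alpha^2n)^{-1/3}$,
which is smaller than the $L^1$ bound suggests. Large calibration samples
do make selection harder: choosing among $M$ scores from $n$ labels has
minimax regret of order $\min\{1,\sqrt{m\log M/n}\}$.
\end{abstract}
\noindent\textbf{Keywords:} conformal prediction, covariate shift, excess
length, sharp constants, minimax lower bounds

\section{Introduction}

Weighted conformal calibration gives valid prediction sets under a known
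covariate shift \citep{tbcr}. \citet{li} showed that, at each calibration
size $m$, the valid rule of least expected volume uses the score
$1/f(y\mid x)$. In practice an estimate $\tf$ replaces the conditional
density $f$. We ask how much volume this replacement must cost.

Li gives two bounds in terms of the $L^1$ error $e$. The first, $mVe$, grows
with the calibration size. The second is uniform in $m$ but depends on the
lower tail of $f$; for $f(y)=2y$ it is only $\sqrt e$. An example with
$m=1$ shows that order $e$ cannot be beaten. Appendix~L.2 of that paper
leaves open the dependence on $m$, on the coverage level and on the weights,
as well as the optimal constant, a lower bound at one fixed density, and the
minimax rate.

We address these questions, and the corresponding one for selection.
\begin{enumerate}[leftmargin=*]
\item \emph{The optimal constant.}
Excess volume is at most $\Lambda Ve$ for an explicit
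$\Lambda\le\min\{m,1/\alpha\}$, with no margin condition, density floor or
bound on the weights (Theorem~\ref{thm:upper}). For every weight function
the best constant tends to $1/\alpha$ as $m$ grows. At finite $m$ we compute
it exactly without shift, and under any shift to within a factor depending
only on $\alpha\le1/2$ (Theorem~\ref{thm:sharp}). The lower bounds use
vanishing perturbations of a fixed density.

\item \emph{The minimax rate.}
Theorem~\ref{thm:minimax} gives matching bounds over H\"older classes. Their
ratio does not depend on the sample sizes, the level or the shift. The lower
bound covers every valid procedure, including full conformal prediction.

\item \emph{The cost of selection.}
The term $\sqrt{m\log M/n}$ in Li's selection bound is unavoidable
(Theorem~\ref{thm:selection}). Thus the growth with $m$ can be removed from
the approximation bound, but not from the selection bound.
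\end{enumerate}

Section~\ref{sec:setting} recalls the oracle, and
Sections~\ref{sec:constant}--\ref{sec:selection} present the results. Earlier
work is discussed in Section~\ref{sec:related}. The statistical proofs are in
the appendices.

\section{Setting and the weighted oracle}\label{sec:setting}

Let $\mathcal Z=\mathcal X\times\mathcal Y$ be standard Borel, and let $\mu$
be a measure on $\mathcal Y$ with total mass $V\in(0,\infty)$. The source law
$P$ has a positive, finite conditional density $f(z)=f(y\mid x)$ with respect
to $\mu$. The target law is $dQ=w(x)\,dP$, where $w$ is known. Put
$\nu=Q_X\otimes\mu$ and $N=m+1$, fix $0<\alpha<1$, and write $\clip{v}$ for
the projection of $v$ onto $[0,1]$.

A rule $C$ maps a calibration sample $T\sim P^m$, an input $X\sim Q_X$ and an
independent uniform variable $U$ to a set. Its risk is
$R_m(C)=\E\,\mu(C(T,X,U))$. We call $C$ \emph{valid} if it has coverage at
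least $1-\alpha$ over Li's class $\mathcal H_w$. This class consists of
mixtures of the following laws: fix $N$ points, choose the test point with
probability proportional to $w$, and order the others at random. Randomly
permuting $T$ changes neither coverage nor risk, so we take all rules to be
symmetric in $T$.

For an augmented sample $D=(z_1,\ldots,z_N)$, write
\[
 w_i=w(x_i),\quad W=\sum_iw_i,\quad A=\alpha W,\quad a_i=\frac{w_i}{f(z_i)},
 \quad \xi_i^C=\Prob_U\{y_i\notin C(D_{-i},x_i,U)\}.
\]
Points of weight zero play no role. The randomized weighted conformal rule
$C_s$ with scores $s_i=s(z_i)$ has exclusion probabilities
\begin{equation}\label{eq:xi}
 \xi_i=\clip{\frac{A-\sum_jw_j\1\{s_j>s_i\}}{\sum_jw_j\1\{s_j=s_i\}}}.
\end{equation}
It excludes weight in decreasing order of score until $\sum_iw_i\xi_i=A$.
By \citet[Proposition~3]{li}, a symmetric rule is valid if and only if
$\sum_iw_i\xi_i^C\le A$ for every $D$. Hence $C_s$ is valid, even when $s$
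depends symmetrically on $D$.

If $\psi(T,z)\ge0$ is symmetric in $T$, then
\begin{equation}\label{eq:swap}
 \frac1N\E_{P^N}\sum_ia_i\,\psi(D_{-i},Z_i)=\int\E\,\psi(T,z)\,\nu(dz),
\end{equation}
because all $N$ terms have the same mean and $(w/f)\,dP=d\nu$. In particular,
$R_m(C)=V-N^{-1}\E\sum_ia_i\xi_i^C$. Call $\zeta\in[0,1]^N$ \emph{feasible}
if $\sum_iw_i\zeta_i\le A$. Excluding in increasing order of $f$ maximizes
$\sum_ia_i\zeta_i$ over feasible $\zeta$. So $C^*=C_{-f}$ has the least risk
among valid rules, which is Li's oracle theorem. The excess volume of a valid
rule is
\begin{equation}\label{eq:excess}
 \Exc(C)=R_m(C)-R_m(C^*)=\frac1N\E\,\Delta(D),\qquad
 \Delta(D)=\max_{\zeta\text{ feasible}}\sum_ia_i(\zeta_i-\xi_i^C)\ge0.
\end{equation}

\section{The optimal constant in the density-error bound}\label{sec:constant}

\subsection{Upper and lower bounds}

For a test weight $u>0$, put $W_T=\sum_{i\le m}w_i$ and $A_u=\alpha(W_T+u)$.
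Define
\begin{equation}\label{eq:Lambda}
 \Lambda(u)=\E\,\frac{\sum_{i\le m}\min\{w_i,A_u\}}{\max\{u,A_u\}},
 \qquad \Lambda=\esssup_{x\sim Q_X}\Lambda(w(x)).
\end{equation}
The numerator is at most $mA_u$ and at most $A_u/\alpha$. Therefore
$\Lambda\le\min\{m,1/\alpha\}$.

\begin{theorem}[A bound uniform in calibration size]\label{thm:upper}
Let $\tf\ge0$ be fixed, finite and measurable; it need not be normalized.
For every $\tau>0$,
\begin{equation}\label{eq:tau}
 \Exc(C_{-\tf})\le(1+\tau V\Lambda)\int\frac{|\tf-f|}{\tf+\tau}\,d\nu .
\end{equation}
Consequently, with $e=\int|\tf-f|\,d\nu$,
\begin{equation}\label{eq:linear}
 \Exc(C_{-\tf})\le\Lambda Ve\le\min\{m,1/\alpha\}\,Ve.
\end{equation}
\end{theorem}

At $m=200$ and $\alpha=0.1$, the values in Li's main simulations,
\eqref{eq:linear} lowers the constant from $200$ to at most $10$. Letting
$\tau\downarrow0$ in \eqref{eq:tau} recovers Li's Corollary~6. Taking
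$\tau=\alpha/V$ shows that one may add $\alpha/V$ to the denominator in that
corollary at the cost of a factor of two.

For the lower bounds, take $\mathcal Y=[0,1]$ with Lebesgue measure. Fix
$P_X$, $w$, $m$ and $\alpha$, and let
\[
 \Gamma=\sup\ \Exc(C_{-\tf})/e,
\]
where the supremum is over normalized conditional densities $f>0$ and
$\tf\ge0$ with $e>0$. Let $B_\theta=\sum_{i\le m}w_iI_i$, where the $I_i$ are
iid Bernoulli$(\theta)$ and independent of $T$. Define
\begin{equation}\label{eq:rho}
 \rho_u(\theta)=\E\left\{\clip{\frac{A_u}{u}}-\clip{\frac{A_u-B_\theta}{u}}\right\}.
\end{equation}
This is the gain in inclusion probability when a test point overtakes a
region of conditional mass $\theta$. It vanishes at $\theta=0$. Coupling the
$I_i$ shows that it is nondecreasing and $m$-Lipschitz in $\theta$. When
$w\equiv1$ and $u=1$, it equals
\[
 \rho(\theta)=\clip{\alpha N}-\E\clip{\alpha N-\Bin(m,\theta)}.
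\]

\begin{theorem}[The best constant]\label{thm:sharp}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item For every $P_X$, $w$ and $\alpha$, we have
$\sup_m\Gamma=\lim_{m\to\infty}\Gamma=1/\alpha$.
\item For every $P_X$, $w$, $m$ and $\alpha\le1/2$,
\[
 \frac{\Lambda}{16\log_2(1/\alpha)}\le\Gamma\le\Lambda.
\]
\item If $w\equiv1$, then for every $m$ and $\alpha$,
\[
 \Gamma=\sup_{0<\theta\le1}\frac{\rho(\theta)}{\theta}.
\]
\end{enumerate}
All three statements remain true if $\Gamma$ is replaced by its local version
$\sup_f\limsup_{e\to0}\Exc(C_{-\tf})/e$, in which $f$ is held fixed as
$\tf$ approaches it.
\end{theorem}

When $\alpha N=k$ is an integer, part~(c) reads
$\Gamma=\sup_\theta\Prob\{\Bin(m,\theta)\ge k\}/\theta$. When $\alpha N\le1$,
it gives $\Gamma=\alpha Nm$. When $\alpha N>1$, we have
$\Gamma\le\Lambda=m/(\alpha N)$. Without shift, Li's constant $m$ is therefore
optimal at exactly one level, $\alpha=1/(m+1)$.

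\subsection{Proof of the upper bound}

The usual plug-in argument divides the density error by the fitted cutoff,
which can be arbitrarily small. We pair it with a second inequality that
divides by the excluded weight instead. Its diagonal terms cancel, and this is
what allows us to take expectations without a density floor.

\begin{lemma}[One augmented sample]\label{lem:bag}
Fix $D$ with $W>0$ and numbers $\tf_i\ge0$. Write $f_i=f(z_i)$ and
$b_i=\min\{1,A/w_i\}$. For the rule \eqref{eq:xi} with scores $-\tf_i$, and
every $\tau>0$,
\begin{equation}\label{eq:bag}
 \Delta(D)\le\sum_ja_j\frac{|\tf_j-f_j|}{\tf_j+\tau}
 \Bigl(1+\frac{\tau b_j}{A}\sum_{i\ne j}a_ib_i\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Discard the points of weight zero. Let $\xi$ and $\zeta$ be the fitted and
oracle exclusion probabilities. Then $\Delta=\sum_ia_i(\zeta_i-\xi_i)\ge0$ and
\begin{equation}\label{eq:budget}
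 \sum_ja_jf_j\xi_j=\sum_ja_jf_j\zeta_j=A .
\end{equation}
In particular, $\xi_j,\zeta_j\in[0,b_j]$. There is a cutoff $t\ge0$ such that
$\xi_j=1$ when $\tf_j<t$ and $\xi_j=0$ when $\tf_j>t$. Set
\[
 d_j=(f_j-t)_+\1\{\xi_j>0\}+(t-f_j)_+\1\{\xi_j<1\}.
\]
If $d_j>0$, then $d_j=|t-f_j|$ and $t$ lies between $f_j$ and $\tf_j$. The map
$v\mapsto(v-f_j)/(v+\tau)$ is increasing on $[0,\infty)$ and vanishes at
$f_j$. Hence
\begin{equation}\label{eq:d}
 \frac{d_j}{t+\tau}\le\frac{|\tf_j-f_j|}{\tf_j+\tau}.
\end{equation}
The first inequality follows from \eqref{eq:budget}:
\begin{equation}\label{eq:first}
 t\Delta=\sum_ja_j(t-f_j)(\zeta_j-\xi_j)\le\sum_ja_jd_j .
\end{equation}

For the second, put $c_j=\sum_ia_i(\xi_j\zeta_i-\zeta_j\xi_i)$. Antisymmetry
gives $\sum_ja_jc_j=0$, and \eqref{eq:budget} gives
$\sum_ja_jf_jc_j=A\Delta$. If $\xi_j=0$, then $c_j\le0$. If $\xi_j=1$, then
$c_j\ge\Delta\ge0$. So $(f_j-t)c_j\le d_j|c_j|$ in every case. The term $i=j$
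in $c_j$ vanishes, whence $|c_j|\le b_j\sum_{i\ne j}a_ib_i$. Therefore
\begin{equation}\label{eq:second}
 A\Delta=\sum_ja_j(f_j-t)c_j\le\sum_ja_jd_jb_j\sum_{i\ne j}a_ib_i .
\end{equation}
Add $\tau/A$ times \eqref{eq:second} to \eqref{eq:first}, divide by $t+\tau$,
and apply \eqref{eq:d}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By \eqref{eq:excess}, \eqref{eq:bag} and \eqref{eq:swap},
\[
 \Exc(C_{-\tf})\le\int\frac{|\tf-f|}{\tf+\tau}(z)\,
 \Bigl(1+\tau\,\E\Bigl[\frac{b_N}{A}\sum_{i\le m}a_ib_i\Bigr]\Bigr)\nu(dz),
\]
where the expectation is over $T$, with $z_N=z$ and $u=w(x)$. The quantities
$A$ and $b_i$ depend only on the inputs. Given the inputs, $a_i$ has mean
$Vw_i$. Also $w_ib_i=\min\{w_i,A_u\}$ and $b_N/A=1/\max\{u,A_u\}$. The
expectation thus equals $V\Lambda(u)$, which proves \eqref{eq:tau}. Its right
side is at most $(1/\tau+V\Lambda)e$. Let $\tau\to\infty$ to obtain
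\eqref{eq:linear}.
\end{proof}

\subsection{Proof of the lower bounds and the exact formula}

The extremal density has a wide plateau, a narrow dip and a narrow spike. The
estimate lifts part of the dip just above the plateau, and pays for this by
lowering part of the spike just below it. Both errors cost volume at the same
rate.

\begin{lemma}[The extremal example]\label{lem:example}
For $0<\theta\le1$, both $\Gamma$ and its local version are at least
$\theta^{-1}\esssup_{x\sim Q_X}\rho_{w(x)}(\theta)$.
\end{lemma}

\begin{proof}
By the Lipschitz property we may assume $\theta<1$. For small
$\gamma\in(0,1/2)$, let $f$ be independent of $x$ and equal to
\[
 \theta/2\ \text{ on }I_-=[0,\gamma),\qquad
 \theta\ \text{ on }I_0=[\gamma,1-\gamma],\qquad
 H\ \text{ on }I_+=(1-\gamma,1].
\]
Here $H$ normalizes $f$, and $\gamma$ is small enough that $H\ge2\theta$. Fix
$E\subseteq\mathcal X$ with $Q_X(E)>0$. Let $\tf=(1+\gamma)\theta$ on
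$E\times J_-$, let $\tf=(1-\gamma)\theta$ on $E\times J_+$, and let $\tf=f$
elsewhere. Choose the intervals $J_\pm\subset I_\pm$ so that each modification
changes the conditional mass by $\delta$. Then $\tf$ is normalized and
$e=2\delta Q_X(E)$. On the modified set $J=E\times(J_-\cup J_+)$,
\begin{equation}\label{eq:close}
 |\tf-f|\le(1+2\gamma)|f-\theta|.
\end{equation}

Let $\Omega_j$ be the event that $Z_j\in J$ and no other response lies in
$I_-\cup J_+$. These events are disjoint. On $\Omega_N$, let $u=w_N>0$ and let
$B$ be the total weight in $I_0$. Consider two exclusion orders: $Z_N$ followed
by the block $I_0$, and that block followed by $Z_N$. In both, the remaining
points come last. One order is the fitted one and the other is optimal for
$f$. They differ by moving excluded weight $u\kappa$ between $Z_N$ and the
block, where $\kappa=\clip{A_u/u}-\clip{(A_u-B)/u}$. Hence
\[
 \Delta(D)=u\kappa\left|\frac1{f(Z_N)}-\frac1\theta\right|
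 =a_N\kappa\,\frac{|f(Z_N)-\theta|}{\theta}\qquad\text{on }\Omega_N .
\]
Since $\Delta\ge\sum_j\Delta\1_{\Omega_j}$, equations \eqref{eq:swap} and
\eqref{eq:close} give
\[
 \Exc(C_{-\tf})\ge\frac1{(1+2\gamma)\theta}\int_J|\tf-f|\;
 \E\bigl[\kappa\,\1\{Y_1,\ldots,Y_m\notin I_-\cup J_+\}\bigr]\,d\nu .
\]
Now $\E\kappa=\rho_u((1-2\gamma)\theta)\ge\rho_u(\theta)-2m\gamma$. The
indicator vanishes with probability at most $m(\gamma+H|J_+|)$. With $f$ fixed,
\[
 \liminf_{\delta\downarrow0}\frac{\Exc(C_{-\tf})}{e}\ge
 \frac{\E_Q[\rho_{w(X)}(\theta)\mid X\in E]-3m\gamma}{(1+2\gamma)\theta}.
\]
Take the supremum over $\gamma$ and $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds in (a) and (b) come from Theorem~\ref{thm:upper}. Every lower
bound below comes from Lemma~\ref{lem:example}, so it also holds locally.

\emph{(a)} Fix $\theta>\alpha$ and $u>0$. Almost surely,
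$B_\theta/m\to\theta$ and $A_u/m\to\alpha$, so $\rho_u(\theta)\to1$. By bounded
convergence, $\E_Q\rho_{w(X)}(\theta)\to1$. Thus $\liminf_m\Gamma\ge1/\theta$.
Let $\theta\downarrow\alpha$.

\emph{(b)} Fix $u$ and condition on the calibration weights. Put
$k=\sum_{i\le m}\min\{w_i/A_u,1\}\le1/\alpha$ and $b=\min\{1,A_u/u\}$. The ratio
in \eqref{eq:Lambda} equals $kb$. The expression in braces in \eqref{eq:rho}
is nonnegative, and it equals $b$ when $B_\theta\ge A_u$. We claim that its
conditional mean is at least $\theta kb/16$ for some $\theta=2^{-j}$ with
$0\le j<\lfloor\log_2(1/\alpha)\rfloor$.

If $k\ge4$, choose $j$ so that $4\le k\theta<8$. The sum
$\sum_iI_i\min\{w_i/A_u,1\}$ has mean $k\theta$ and variance at most $k\theta$.
By Chebyshev's inequality it is at least one with probability at least $5/9$,
and then $B_\theta\ge A_u$. So the conditional mean is at least
$b/2\ge\theta kb/16$.

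If $k<4$, choose $\theta=1$, so that $B_\theta=W_T$. When $W_T\ge A_u$, the
expression equals $b\ge kb/4$. When $W_T<A_u$, the condition $\alpha\le1/2$
forces $u>A_u$, and the expression equals $W_T/u=kb$. This proves the claim.

Averaging gives $\Lambda(u)\le16\sum_j2^j\rho_u(2^{-j})$, a sum of at most
$\log_2(1/\alpha)$ terms. Take essential suprema and apply
Lemma~\ref{lem:example} to each term.

\emph{(c)} Let $\Gamma_0=\sup_\theta\rho(\theta)/\theta$.
Lemma~\ref{lem:example} gives $\Gamma\ge\Gamma_0$. For the converse, break
score ties with iid uniform marks $\omega$. This does not change exclusion
probabilities, since $\clip{v/l}=l^{-1}\sum_{j=0}^{l-1}\clip{v-j}$ for every
integer $l\ge1$. Let $\bar\nu$ be the product of $\nu$ and the law of $\omega$.
For densities $g$ and $h$, define
\[
 v_g(z,\omega)=\nu\{g<g(z)\}+\omega\,\nu\{g=g(z)\},\qquad
 \Theta_{g,h}(v)=\int_{\{v_g<v\}}h\,d\bar\nu .
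\]
The variable $v_g$ is uniform on $[0,1]$ under $\bar\nu$. For a test point with
$v_g=v$, the number of calibration points that precede it in the exclusion
order is $\Bin(m,\Theta_{g,f}(v))$. Therefore
\begin{equation}\label{eq:curve}
 R_m(C_{-g})=1-\clip{\alpha N}+\int_0^1\rho(\Theta_{g,f}(v))\,dv .
\end{equation}

Put $\Theta=\Theta_{\tf,\tf}$ and $\epsilon=e/2$. The function $\Theta$ is the
integral of the increasing rearrangement of $\tf$. It is thus convex and
nondecreasing, and $\Theta(v)$ is the least $\tf$-mass of a set of measure $v$.
Both densities are normalized, so their masses on any set differ by at most
$\epsilon$. It follows that
\[
 \Theta_{\tf,f}\le\Theta+\epsilon,\qquad
 \Theta_{f,f}\ge\Theta_{f,\tf}-\epsilon\ge\Theta-\epsilon .
\]
Extend $\rho$ by $0$ to the left of $0$ and by $\rho(1)$ to the right of $1$.
Then $\rho(v)\le\Gamma_0v$ for all $v\ge0$. With $U$ uniform, \eqref{eq:curve}
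gives
\[
 \Exc(C_{-\tf})\le\E\{\rho(\Theta(U)+\epsilon)-\rho(\Theta(U)-\epsilon)\}.
\]
The distribution function of $\Theta(U)$ is concave on $[0,\infty)$. By
Khinchine's representation, its law is a mixture of uniform laws on intervals
$[0,l]$ with $l\ge0$. A component with $l<\epsilon$ contributes at most
$\rho(2\epsilon)\le\Gamma_0e$. A component with $l\ge\epsilon$ contributes
\[
 \frac1l\Bigl(\int_\epsilon^{l+\epsilon}\rho-\int_0^{l-\epsilon}\rho\Bigr)
 \le\frac1l\int_{l-\epsilon}^{l+\epsilon}\Gamma_0v\,dv=\Gamma_0e .
\]
Hence $\Gamma\le\Gamma_0$.
\end{proof}

\section{From density error to the minimax rate}\label{sec:minimax}

Let $\mathcal Y=[0,1]$ and $\mathcal X=\{1,\ldots,G\}\times[0,1]^d$ with
$d\ge0$. Group $g$ has source probability $p_g>0$ and target probability
$q_g$, both known. Inputs are uniform within groups, so $w=q_g/p_g$ on group
$g$. Fix $0<\beta\le1$ and $K\ge1$. Let $\mathcal F$ contain the positive
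conditional densities that satisfy
$|f(z)-f(z')|\le K\|z-z'\|_\infty^\beta$ within each group. The case $d=0$,
$\beta=1$ is the model of Li's Proposition~10 without its density floor.

The training data are $n_g\ge0$ independent observations from each group,
independent of $T$. A \emph{procedure} assigns a valid rule to each training
sample in a jointly measurable way. It may also use the calibration data and
the candidate response for fitting. Define
\[
 \mathfrak M=\inf_{\text{procedures}}\ \sup_{f\in\mathcal F}\E_{\rm train}\Exc(C).
\]
Put $N_g=n_g+mp_g$ and
\begin{equation}\label{eq:delta}
 \delta_g=\min\left\{1,\
 \left(\frac{(K/\alpha)^{(d+1)/\beta}}{\alpha N_g}\right)^{\beta/(2\beta+d+1)}\right\}.
\end{equation}

\begin{theorem}[Minimax excess length]\label{thm:minimax}
In this model, $\mathfrak M\le10\sum_gq_g\delta_g$. If $K\ge16$, $\alpha<1/4$
and $\max w\le\alpha(m+1)$, then
\[
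 c_d\sum_gq_g\delta_g\le\mathfrak M\le10\sum_gq_g\delta_g,
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

See Appendix~\ref{app:minimax} for the proof. The upper bound is attained by a
histogram score with full conformal calibration. Without shift, the condition
on the weights is the usual requirement $\alpha\ge1/(m+1)$.

In Li's grouped Lipschitz model the rate is
\[
 \sum_gq_g\min\Bigl\{1,\ \Bigl(\frac{K}{\alpha^2N_g}\Bigr)^{1/3}\Bigr\}.
\]
The densities in the lower bound are at least $2\alpha$. So the $n^{-1/3}$ rate
of Li's kernel histograms cannot be improved at fixed $m$, even with that
density floor. Its dependence on the level can. Inserting an $L^1$ error of
order $(K/n)^{1/3}$ into the sharp bound \eqref{eq:linear} produces the factor
$\alpha^{-1}$, whereas the true factor is $\alpha^{-2/3}$. The gain comes from
\eqref{eq:tau}, since a histogram has small variance where the density is low.

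For general $d$ and one group, the total sample size needed for a small excess
length $\varepsilon$ has order
$\varepsilon^{-2}\alpha^{-1}\{K/(\alpha\varepsilon)\}^{(d+1)/\beta}$. The
exponent of $1/\alpha$ thus grows with the dimension.

\section{Choosing a score by calibrated length}\label{sec:selection}

Let $\mathcal Y=[0,1]$ and $w\equiv1$, with $P_X$ known. Given $M\ge2$ scores,
a selector $\widehat k$ uses a labeled pool of $n\ge1$ observations from $P$.
The chosen score is then calibrated on $m$ fresh observations. Define
\[
 \mathfrak S=\sup_{s_1,\ldots,s_M}\ \inf_{\widehat k}\ \sup_{f>0}\
 \E\Bigl[R_m(C_{s_{\widehat k}})-\min_kR_m(C_{s_k})\Bigr].
\]

\begin{theorem}[Minimax selection regret]\label{thm:selection}
If $1\le\alpha(m+1)\le m$, then
\[
 \frac1{1040}\min\Bigl\{1,\sqrt{\frac{m\log M}{n}}\Bigr\}
 \le\mathfrak S\le3\min\Bigl\{1,\sqrt{\frac{m\log M}{n}}\Bigr\}.
\]
\end{theorem}

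The upper bound is contained in the proof of Li's Theorem~12. The lower bound,
proved in Appendix~\ref{app:selection}, shows that the labeled-pool term of
that theorem has the right order. In particular, when $n=m$ no selector has
uniformly vanishing regret, however many inputs or bootstrap samples it uses.
This is the allocation in Li's real-data experiments. Li's second selection
bound does vanish in that regime, but it assumes a density floor, and
Theorem~\ref{thm:selection} shows that this assumption cannot simply be
dropped.

The two behaviors in $m$ have a simple explanation. An arbitrary score can
place a large region of negligible probability right at the cutoff. Its risk
then changes by a constant when a probability moves by order $m^{-1/2}$.
Theorem~\ref{thm:upper} limits the damage of this kind that an accurate density
estimate can do.

\section{Related work and scope}\label{sec:related}

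\paragraph{The finite-sample oracle.}
The framework and the facts in Section~\ref{sec:setting} are from \citet{li},
the closest earlier work. That paper extends the exchangeable results of
\citet{hoff}, \citet{koning} and \citet{tbr}. Its Corollary~7 and
Proposition~8 are the best earlier $L^1$ bounds we know for this oracle.
\citet{dhillon} express expected conformal size through binomial
probabilities, and \eqref{eq:curve} is a formula of that kind. Suprema like the
one in Theorem~\ref{thm:sharp}(c) also occur in sharp bounds for expected order
statistics of nonnegative variables \citep{papadatos}.

\paragraph{Density error and set volume.}
\citet[Section~5.3.1]{abb} derive asymptotic optimality from consistency in
total variation. Rates under margin conditions appear in \citet{rv},
\citet{lrw} and \citet{lw}. Recently, \citet{ohn} obtained minimax rates for
conditional highest-density sets and a shape bound linear in $L^1$ error. Those
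results assume a margin condition, fix the level, and compare with population
sets. Ours have no margin condition and compare with the oracle at the same
$m$. The exponent of $N_g$ in \eqref{eq:delta} is the familiar one. The new
features are the benchmark and the joint dependence on level, shift and
calibration size.

\paragraph{Borrowed tools.}
Inequality \eqref{eq:first} is the standard excess-mass argument
\citep{polonik}. The functions $\Theta_{g,h}$ are reparametrized mass--volume
curves \citep{ct}. Reduced estimation error in regions of low density is
studied by \citet{pr}. The statistical lower bounds use hypercube and
multiple-hypothesis constructions of the kind described by \citet{tsybakov}.

\section{Discussion}

The worst-case price of density error is set by the miscoverage level and stays
bounded as calibration data accumulate. The price of comparing arbitrary scores
grows with $m$. Some gaps remain. Theorem~\ref{thm:sharp}(b) leaves a factor of
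order $\log(1/\alpha)$ for general weights at finite $m$.
Theorem~\ref{thm:minimax} treats $\beta\le1$, and its lower bound excludes
weights above $\alpha(m+1)$. Throughout, the weights are known, the response
domain has finite volume, and validity is required over $\mathcal H_w$.

\appendix
\section{Proof of the minimax bounds}\label{app:minimax}

Put $\ell_g=(\alpha\delta_g/K)^{1/\beta}\le1$. By \eqref{eq:delta},
\begin{equation}\label{eq:balance}
 \alpha N_g\ell_g^{\,d+1}\delta_g^2\le1,\qquad\text{with equality if }\delta_g<1 .
\end{equation}

\subsection{Upper bound}

If $\delta_g=1$, set $\tf=1$ on group $g$. Otherwise, partition the group's copy
of $[0,1]^{d+1}$ into cubes of side
$h_g=1/\lfloor1/\ell_g\rfloor\in[\ell_g,2\ell_g]$, and put $L_g=N_gh_g^{d+1}$.
Let $\tf(z)$ be the number of training and augmented observations in the cube of
$z$, divided by $L_g$. This is symmetric in $D$, so the score $-\tf$ gives a
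valid rule $C$. Lemma~\ref{lem:bag} with $\tau=\alpha$ and $b_i\le1$, together
with \eqref{eq:swap}, yields
\begin{equation}\label{eq:full}
 \E_{\rm train}\Exc(C)\le\int\E\Bigl[\frac{|\tf(z)-f(z)|}{\tf(z)+\alpha}
 \Bigl(1+\sum_{i\le m}\frac{a_i}{W}\Bigr)\Bigr]\nu(dz),
\end{equation}
where $\tf$ is computed with $z_N=z$. A group with $\delta_g=1$ contributes at
most $4q_g$, because $\int|1-f|\,dy\le2$ and $a_i$ has conditional mean $w_i$.

Now fix $z$ in a group with $\delta_g<1$. Let $S$ count the training and
calibration observations in its cube. Put $\lambda=\alpha L_g\ge\delta_g^{-2}$
and $\phi(k)=|k-L_gf(z)|/(k+\lambda)$. The ratio in \eqref{eq:full} is
$\phi(S+1)$. If $S_{-i}$ omits calibration point $i$, then
\[
 \phi(S+1)\le\max\{\phi(S_{-i}+1),\phi(S_{-i}+2)\}
 \le\bar\phi:=\max_{0\le k\le2}\phi(S+k).
\]
The middle term does not involve $Y_i$. Integrating over $Y_i$ gives
$\E[\phi(S+1)a_i/W]\le\E[\bar\phi\,w_i/W]$. So the integrand in \eqref{eq:full}
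is at most $2\E\bar\phi$. The H\"older condition gives
$|\E S-L_gf(z)|\le L_gKh_g^\beta$, and hence
\[
 \bar\phi\le\frac{|S-\E S|}{S+\lambda}+\frac2\lambda+\frac{Kh_g^\beta}{\alpha}
 \le\frac{|S-\E S|}{S+\lambda}+4\delta_g .
\]
Since $S$ is a sum of independent Bernoulli variables,
$\operatorname{Var}S\le\E S$ and
\[
 \E\frac1{S+1}=\int_0^1\E v^S\,dv\le\int_0^1\exp\{-(1-v)\E S\}\,dv\le\frac1{\E S}.
\]
Also $(S+\lambda)^2\ge\lambda(S+1)$. Cauchy--Schwarz now gives
$\E\{|S-\E S|/(S+\lambda)\}\le\lambda^{-1/2}\le\delta_g$. The group contributes at
most $10q_g\delta_g$. \qed

\subsection{Lower bound}

We perturb a density that has a plateau of height $4\alpha$. On average, no
procedure does much better than the rule that ignores the perturbation, whereas
the oracle does.

\paragraph{The densities.}
Let $t=4\alpha<1$ and $f_0(y)=t+8(1-t)(y-1/2)_+$. Let
$h_g=1/\lceil1/\ell_g\rceil\in[\ell_g/2,\ell_g]$ and $\epsilon=2^{-14}/(d+1)$. In
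group $g$, tile $[0,1]^d\times[3/8,1/2]$ by boxes $\mathcal R_j$ with sides
$h_g,\ldots,h_g,h_g/8$. In coordinates $(u_1,\ldots,u_d,v)\in[0,1]^{d+1}$ on each
box, set
\[
 \eta=\epsilon\delta_g\sin(2\pi v)\prod_{k=1}^d\sin(\pi u_k),
\]
and set $\eta=0$ outside the boxes. For signs $\sigma=(\sigma_j)$, let
$f_\sigma=t(1+\sigma_j\eta)$ on $\mathcal R_j$ and $f_\sigma=f_0$ elsewhere.

Each $f_\sigma$ is a conditional density and is at least $t/2$. In group $g$,
the difference $f_\sigma-f_0$ is bounded by $t\epsilon\delta_g$ and has Lipschitz
constant at most $t\epsilon\delta_g\pi(d+16)/h_g$. Its H\"older constant is
therefore at most
\[
 t\epsilon\delta_g\pi(d+16)h_g^{-\beta}\le8\pi(d+16)\epsilon K\le K/2 .
\]
The H\"older constant of $f_0$ is at most $8\le K/2$. Thus
$f_\sigma\in\mathcal F$. Write
\[
 I=\int|\eta|\,d\nu=\frac\epsilon8\Bigl(\frac2\pi\Bigr)^{d+1}\sum_gq_g\delta_g ,
\]
and let $C_0=C_{-f_0}$, with exclusion probabilities $\xi_i^0$.

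\paragraph{No procedure gains much over $C_0$.}
Draw $\sigma$ uniformly. Let $\mathcal O$ denote the training data together with
$T$, and put $\bar f=\E[f_\sigma\mid\mathcal O]$. Given $\mathcal O$, the point
$Z_N$ has conditional response density $\bar f$. Bayes' formula gives
$\E[1/f_\sigma(Z_N)\mid\mathcal O,Z_N]=1/\bar f(Z_N)$.

For any procedure $C$, the vector $\xi^C$ is feasible, so
$\sum_iw_i(\xi_i^C-\xi_i^0)/f_0(Z_i)\le0$. By symmetry, each term of this sum has
nonpositive mean. Averaging over $\sigma$ and the training data,
\begin{align*}
 \E[R_m(C_0)-R_m(C)]
 &=\E\Bigl[\frac{w_N(\xi_N^C-\xi_N^0)}{\bar f(Z_N)}\Bigr]
 \le\E\Bigl[w_N\Bigl|\frac1{\bar f(Z_N)}-\frac1{f_0(Z_N)}\Bigr|\Bigr]\\
 &=\sum_j\E\bigl|\E[\sigma_j\mid\mathcal O]\bigr|\int_{\mathcal R_j}|\eta|\,d\nu .
\end{align*}
The factor $\E|\E[\sigma_j\mid\mathcal O]|$ is the total variation distance between
the laws of $\mathcal O$ given $\sigma_j=1$ and given $\sigma_j=-1$. Fix the other
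signs. Bounding each observation's Kullback--Leibler divergence by its $\chi^2$
divergence, the total divergence is at most
\[
 N_g\int_{\mathcal R_j}\frac{(2t\eta)^2}{t/2}\,dz
 \le4\alpha N_gh_g^{d+1}\epsilon^2\delta_g^2\le4\epsilon^2,
\]
by \eqref{eq:balance}. Pinsker's inequality and convexity of total variation give
\begin{equation}\label{eq:stepone}
 \E[R_m(C_0)-R_m(C)]\le2\epsilon I\le2^{-13}I .
\end{equation}

\paragraph{The oracle gains more.}
Fix $\sigma$. Let $F=\{y\le1/2\}$, $F_0=\{y\le3/8\}$ and
$F_-=\{f_\sigma<t\}\subset F\setminus F_0$. Let $B$, $B_0$ and $B_-$ be the weights
of these sets in the augmented sample. If $B>A$, then $\xi_i^0=r:=A/B$ on $F$.
Increase $\xi_i^0$ by $r(1-r)B_0/B$ on $F_-$, and decrease it by $r(1-r)B_-/B$ on
$F_0$. The result is feasible. On $F_-$ we have $1/f_\sigma-1/t=|\eta|/f_\sigma$.
Hence, for the rule $C_0$,
\[
 \Delta(D)\ge\Psi\sum_{i:\,Z_i\in F_-}a_i|\eta(Z_i)|,\qquad
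 \Psi=\frac{A(B-A)_+B_0}{B^3},
\]
where $\Psi=0$ if $B\le A$. By \eqref{eq:swap},
$\Exc(C_0)\ge\int_{F_-}|\eta|\,\E\Psi\,d\nu$, with $z_N=z$ inside the expectation.

Fix $z\in F_-$ with positive weight, and put $S=B_0-\alpha W_T$. Then $B-A\ge S$,
$B_0\ge S$ and $A\ge\alpha W_T$. So $\Psi B^3\ge\alpha W_TS_+^2$. The set $F_0$ has
conditional mass $3\alpha/2$. Given the inputs, $S$ therefore has mean
$\alpha W_T/2$. By the Cauchy--Schwarz and Jensen inequalities,
\[
 \E\Psi\cdot\E B^3\ge\bigl(\E[\sqrt{\alpha W_T}\,S_+]\bigr)^2
 \ge\tfrac14\bigl(\E(\alpha W_T)^{3/2}\bigr)^2\ge\tfrac14(\alpha m)^3 .
\]
The variable $B$ is a sum of independent terms in $[0,b]$, where $b=2\alpha m$.
Since $F$ has conditional mass $2\alpha$, we have $\E B\le2b$. Expanding the cube,
\[
 \E B^3\le(\E B)^3+3b(\E B)^2+b^2\E B\le176(\alpha m)^3 .
\]
Thus $\E\Psi\ge2^{-10}$. As $\int_{F_-}|\eta|\,d\nu=I/2$, we obtain
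$\Exc(C_0)\ge2^{-11}I$ for every $\sigma$. With \eqref{eq:stepone}, every procedure
has average excess length at least $2^{-12}I$. \qed

\section{Proof of the selection bounds}\label{app:selection}

\paragraph{Upper bound.}
Regret is at most one, so assume $n\ge m$. Estimate $R_m(C_{s_k})$ by averaging the
expected length given $T$ over all $m$-subsets $T$ of the pool.
\citet[Appendix~I]{li} bounds the expected maximum error of these $M$ statistics by
$\{\log(2M)/(2\lfloor n/m\rfloor)\}^{1/2}$. Their minimizer has regret at most twice
this, which is at most $3\sqrt{m\log M/n}$.

\paragraph{Two nearby probabilities.}
The function $\rho$ is a convex combination of the functions
$H_j(\theta)=\Prob\{\Bin(m,\theta)\ge j\}$ with $j=\lfloor\alpha N\rfloor$ and
$j=\lceil\alpha N\rceil$. Fix one with weight at least $1/2$. Then $1\le j\le m$, and
$H_j$ is the distribution function of Beta$(j,N-j)$. Let $\theta_1<\theta_2$ be its
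lower and upper quartiles. Chebyshev's inequality for the beta law and Markov's
inequality for the binomial laws give
\[
 (\theta_2-\theta_1)^2\le\frac{16j(N-j)}{N^2(N+1)},\qquad
 \theta_1\ge\frac j{4m},\qquad 1-\theta_2\ge\frac{N-j}{4m}.
\]
Divide $[\theta_1,\theta_2]$ into $L=\lceil64\sqrt{n/(m\log M)}\rceil$ equal intervals.
On one of them, say $[\theta',\theta]$, the function $H_j$ increases by at least
$1/(2L)$. Hence
\begin{equation}\label{eq:pair}
 \rho(\theta)-\rho(\theta')\ge\frac1{4L},\qquad
 \frac{(\theta-\theta')^2}{\theta(1-\theta)}\le\frac{256}{mL^2}\le\frac{\log M}{16n}.
\end{equation}

\paragraph{The library.}
For small $\gamma>0$, divide $[0,\gamma)$ into equal cells indexed by
$\omega\in\{0,1\}^M$. Let $s_k=2\omega_k$ on cell $\omega$, and let $s_k=1$ on
$[\gamma,1]$.

Under $P_0$ the response is independent of the input. With probability $\gamma$ it is
uniform on $[\gamma,1]$. Otherwise it is uniform on a cell whose bits are iid
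Bernoulli$(\theta)$. The law $P_k$ is the same, except that bit $k$ is
Bernoulli$(\theta')$. All these laws have positive densities.

With probability at least $1-m\gamma$, no calibration response lies in $[\gamma,1]$. In
that case, \eqref{eq:xi} shows that the score $s_l$ excludes each point of
$[\gamma,1]$ with probability $\clip{\alpha N-S_l}$, where $S_l$ counts the calibration
responses with $\omega_l=1$. Therefore, under $P_k$ and for $l\ne k$,
\begin{equation}\label{eq:gap}
 R_m(C_{s_l})-R_m(C_{s_k})\ge\rho(\theta)-\rho(\theta')-2(m+1)\gamma .
\end{equation}

\paragraph{Testing.}
By \eqref{eq:pair}, $\chi^2(P_k^n\,\|\,P_0^n)\le M^{1/16}-1\le M/16$. For any selector,
Cauchy--Schwarz gives
\[
 P_k^n\{\widehat k=k\}\le P_0^n\{\widehat k=k\}+\sqrt{\tfrac M{16}P_0^n\{\widehat k=k\}} .
\]
By concavity, the average over $k$ is at most $1/M+1/4\le3/4$. So under some $P_k$ the
selector errs with probability at least $1/4$. Combine this with \eqref{eq:pair} and
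\eqref{eq:gap}, and let $\gamma\downarrow0$, to obtain $\mathfrak S\ge1/(16L)$. Finally,
$L\le65\max\{1,\sqrt{n/(m\log M)}\}$. \qed

\end{document}
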